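# The Computational Price of Corrupted Users in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system that pools data across users must cope with users who corrupt their feedback. Existing algorithms for clustered linear bandits with corrupted users need a small corruption budget, well-separated clusters, and diverse arms drawn from one distribution for everybody. We determine what can be achieved in polynomial time without these assumptions. Suppose that there are many users, that each is served $n$ times on average, and that an $\alpha$ fraction report arbitrary rewards. With unlimited computation, the regret per round is $O(n^{-1/2})$, whatever the dimension. We show that the best polynomial-time rate is $\Theta((\alpha^2/n)^{1/4})$ for one cluster and $\Theta((m/n)^{1/4})$ for $m\ge3$ clusters. In terms of the horizon, efficiency turns $\sqrt T$ into $T^{3/4}$. The upper bounds come from a new algorithm that takes quadratic time per round and allows adversarial arms and arrivals. The lower bounds match them up to absolute constants under the random CSP hypothesis of Barak, Kindler and Steurer. For one cluster we also prove the lower bound, up to a logarithm, under the standard random XOR hypothesis.

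## 1 Introduction

A typical user of an online service supplies far fewer ratings than the model has parameters. The service must therefore learn from other users, which exposes it to click fraud and fake reviews. Wang, Xie, Yu, Li and Lui [24] formalized this situation as the LOCUD problem. There are $u$ users in $m$ unknown clusters, each cluster has a linear reward model in dimension $d$, and some users corrupt their rewards. They gave an efficient algorithm that learns the clusters and a test that flags corrupted users.

Their guarantee has three limitations. First, it is linear in the total corruption $C$, so it is vacuous if even one user cheats at every visit. Second, all users must see arms from the same well-conditioned distribution, although in practice the candidate items depend on the user. Third, it becomes useful only after each user has made about $d^2$ visits. Whether such assumptions can be removed has been asked since clustering of bandits was introduced [15, 19].

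We remove these assumptions and ask how many visits per user are needed for regret $\varepsilon$ per round. Statistically, about $\varepsilon^{-2}$ visits suffice, independently of $d$. We show that efficient learners can also avoid any dependence on $d$, but that they need about $\varepsilon^{-4}$ visits.

**The algorithm.** We propose *Leverage-Discounted User Forecasting* (LDUF). It neither forms clusters nor accuses users. It stores one vector of residuals for each user, and it discounts a user whose vector has too much leverage. A determinant argument bounds the total discount by $\tilde O(d)$.

**The barrier.** Suppose that normal users see arms with mean rewards $\pm\epsilon$, while corrupted users see arms on which the true model takes values of order one. The correlation between the rewards and the true model is then $n\epsilon^2$ for a normal user. For a corrupted user it fluctuates by $\sqrt n$. If $n\epsilon^2\lesssim\alpha\sqrt n$, the corrupted users can cancel the whole signal while staying within their natural fluctuations. We turn this heuristic into reductions that apply to every polynomial-time learner.

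Our contributions are as follows.

- We prove that LDUF has regret $\tilde O\big(\sqrt K\,(m(u+d))^{1/4}T^{3/4}\big)$ with $K$ arms and any number of corrupted users. For one cluster with $f$ corrupted users, the regret is $\tilde O\big(\sqrt{KT}\,((d+f)(d+C))^{1/4}\big)$ (Theorem 3).
- We prove matching lower bounds for two arms under the random CSP hypothesis (Theorem 5). This gives the table below.
- We obtain the same exponent from the random XOR hypothesis (Theorem 6). Under its version with growing arity, we also exclude regret $\tilde O(\mathrm{poly}(d)\sqrt T+\sqrt{uT})$ (Theorem 7).

| Regret per round, many users | One cluster, $n\ge\alpha^{-2}$ | $3\le m\le n$ clusters |
|---|---|---|
| Unlimited computation | $O\big(\sqrt{\alpha\log(e/\alpha)/n}\big)$ | $O\big(\sqrt{(\log m)/n}\big)$ |
| Polynomial time | $\Theta\big((\alpha^2/n)^{1/4}\big)$ | $\Theta\big((m/n)^{1/4}\big)$ |

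## 2 Related Work

Our work draws on bandits with corrupted users, online forecasting, and average-case hardness of learning.

The work [16] gives nearly optimal regret for a single user with a corruption budget, and [24] extends its method to clusters. The paper [19] weakens the assumptions on arms in clustering of bandits, but still requires diverse i.i.d. arms or random perturbations. The papers [18, 20] allow a fraction of users to lie without limit, when all normal users share one model and are served in a homogeneous way. For regression, [11] handles untrusted batches under distributional assumptions. The paper [6] handles arbitrary covariates when the corrupted rounds are random.

The paper [8] studies prediction with expert advice for users who may be dishonest. Its algorithm enumerates the experts, which takes exponential time for linear models. Our statistical benchmark is a routine application of the specialist method used in [8, 14]. LDUF combines defensive forecasting [23], a log-determinant potential in the spirit of [7], and inverse gap weighting [1, 13].

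Our reductions follow the approach of [10], which turns a learner into a refuter of random formulas. The closest result is Daniely's hardness theorem for agnostic learning of halfspaces [9], and Theorem 7 adapts his construction. That construction does not give a sharp exponent, so Theorems 5 and 6 need new ones. Theorem 6 uses the identity behind the Hadamard predicate [21] and an expansion argument in the style of [22]. A tight computational regret bound for a different problem, online local learning, appears in [4]. To our knowledge, no computational barrier was known for linear bandits with corrupted users.

## 3 Problem Setup

There are $u$ users. An unknown set $\tilde{\mathcal U}$ of at most $f$ users is corrupted. The other users are normal and form at most $m$ unknown clusters $V_1,\dots,V_m$, with unknown preference vectors $\theta^1,\dots,\theta^m\in\mathbb R^d$. All of these are fixed in advance.

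At round $t\in[T]$, an adversary who sees the past chooses a user $i_t$ and a set $\mathcal A_t$ of at most $K$ arms with features $x_a\in\mathbb R^d$. The learner sees both, chooses $a_t\in\mathcal A_t$, and receives $r_t\in[-1,1]$. If $i_t\in V_j$, the conditional mean of $r_t$ is $x_{a_t}^\top\theta^j$. If $i_t\in\tilde{\mathcal U}$, then $r_t$ is arbitrary. Since a corrupted user can hide its preferences completely, regret is counted on normal users:

$$R(T)=\mathbb E\sum_{j=1}^m\ \sum_{t:\,i_t\in V_j}\Big(\max_{a\in\mathcal A_t}x_a^\top\theta^j-x_{a_t}^\top\theta^j\Big).$$

**Assumption 1 (Boundedness).** For every arm $a$ and every $j$, we have $\|x_a\|_2\le1$, $\|\theta^j\|_2\le\sqrt d$ and $|x_a^\top\theta^j|\le1$.

This includes the normalization $\|\theta^j\|_2\le1$ of [24]. It also includes models with $d$ parameters of constant size, which a lone user cannot learn in $o(d)$ visits. Our lower bounds use this larger range of norms.

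When $m=1$, let $c_t$ be the conditional mean of $r_t$, given the past and $a_t$, minus $x_{a_t}^\top\theta^1$. The *corruption level* $C$ is any upper bound on $\mathbb E\sum_t|c_t|$. Under uniform arrivals one may always take $C=2fT/u$. Throughout, we write

$$\bar d=(d+1)\log(e+40T/d).$$

**Large populations.** Fix $\alpha\in(0,1]$ and positive integers $m,n,\Delta$. Consider all instances with $K=2$, $u=\Delta d$, $f=\lfloor\alpha u\rfloor$, $T=nu$, and independent uniform arrivals. The *regret rate* of a learner is

$$\varepsilon(m,\alpha,n,\Delta)=\limsup_{d\to\infty}\ \sup_{\text{instances}}R(T)/T.$$

The learner knows these parameters. It is *efficient* if it runs in randomized time polynomial in $d,u,T$ and the bit length of its input.

**Hardness assumptions.** A formula for a predicate $P:\{\pm1\}^\kappa\to\{0,1\}$ is a list of $M$ constraints on $N$ variables. Each constraint applies $P$ to $\kappa$ literals on distinct variables. The *value* of the formula is the largest fraction of constraints satisfied by one assignment. In a *random* formula, the constraints are independent and uniform. The predicate XOR requires the product of the literals to be $1$.

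We say that *refuting value $v$ is hard* if no randomized polynomial-time test has both of the following properties:

- For all large $N$, it accepts each formula of value at least $v$ with probability at least $3/4$.
- It accepts a random formula with probability $o(1)$.

A law on $\{\pm1\}^\kappa$ is *pairwise uniform* if every coordinate, and every product of two distinct coordinates, has mean zero. Let $v(P)$ be the largest probability of $P=1$ under such a law.

**Assumption 2 (Random CSP [5], for randomized tests).** For every $P$, every $\eta>0$ and every constant ratio $M/N$, refuting value $v(P)-\eta$ is hard.

**Assumption 3 (Random XOR).** For XOR of any fixed arity $\kappa\ge3$, every $\eta>0$ and $M=\lfloor N^{\kappa/2-1/4}\rfloor$, refuting value $1-\eta$ is hard.

**Assumption 4 (Growing arity; a case of [9, Assumption 1.2]).** There are $c>0$ and $\eta\in(0,1/2)$ such that, for XOR of arity $\kappa=\lceil\log^8N\rceil$ and $M=N^{c\kappa}$, refuting value $1-\eta$ is hard.

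Assumption 2 generalizes Feige's hypothesis [12]. Assumption 3 follows from the usual conjecture on sparse parities with noise, which goes back to [2, 12]. Known efficient refutations need about $N^{\kappa/2}$ constraints [3]. Both assumptions are supported by sum-of-squares lower bounds [17]. Each of our lower bounds uses only one of the three assumptions.

## 4 Algorithm

LDUF keeps a residual vector $g_i\in\mathbb R^{d+1}$ and a discount $D_i$ for each user. An extra index $0$ represents the whole population. It also keeps a matrix $\mathbf M$. At all times, $\mathbf H$ denotes $\mathbf M-\sum_{i=0}^u g_ig_i^\top/D_i$.

> **Algorithm 1 (LDUF).**
> **Input:** exploration parameter $\gamma>0$.
> **Initialization:** $\mathbf M=\mathbf I_{d+1}$, and $g_i=0$, $D_i=2$ for $0\le i\le u$.
>
> For $t=1,\dots,T$:
> 1. Receive $i_t$ and $\mathcal A_t$.
> 2. For $i=0$ and then $i=i_t$, compute $\sigma=1/D_i+g_i^\top\mathbf H^{-1}g_i/D_i^2$. If $\sigma>1$, add $1-1/\sigma$ to $D_i$.
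> 3. Compute $(w,w_0)=\mathbf H^{-1}(g_0/D_0+g_{i_t}/D_{i_t})\in\mathbb R^d\times\mathbb R$.
> 4. For each arm, set $\hat y_a=1$ if $w^\top x_a\ge w_0$. Otherwise set $\hat y_a=-1$ if $w^\top x_a\le-w_0$. In the remaining case set $\hat y_a=w^\top x_a/w_0$.
> 5. Let $\hat a$ maximize $\hat y_a$. Play each $a\ne\hat a$ with probability $p_a=1/(K+\gamma(\hat y_{\hat a}-\hat y_a))$, and play $\hat a$ with the remaining probability. Receive $r_t$.
> 6. Let $z_t=(r_t-\hat y_{a_t})\,(x_{a_t},-\hat y_{a_t})$. Add $z_t$ to $g_0$ and to $g_{i_t}$, and add $5z_tz_t^\top$ to $\mathbf M$.

**Discount influential users.** The number $\sigma$ in Line 2 is a leverage score. Keeping it at most one ensures that the next reward cannot make $\mathbf H$ singular.

**Forecast defensively.** Line 4 gives $\hat y_a\in[-1,1]$. In each of its three cases,

$$(r-\hat y_a)(w^\top x_a-w_0\hat y_a)\le0\qquad\text{for all }r\in[-1,1].\tag{1}$$

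This inequality holds whether or not the reward is honest.

**Recommend and update.** Line 5 is inverse gap weighting. Each round changes $\mathbf H$ by a matrix of constant rank, so Woodbury's formula maintains $\mathbf H^{-1}$. A round takes $O(d^2+Kd)$ arithmetic operations, and each user takes $O(d)$ memory.

## 5 Theoretical Analysis

We state the results here and prove them in the Appendix.

### 5.1 Regret Analysis of LDUF

The first lemma is deterministic and holds for all rewards in $[-1,1]$.

**Lemma 1.** At all times, $\mathbf H\succ0$, $D_i\ge2$ for all $i$, and $\sum_{i=0}^u(D_i-2)\le2\bar d$.

It controls the residuals of every set of users at once. In particular, it controls the prediction error on normal users,

$$\mathcal E=\mathbb E\sum_{j=1}^m\ \sum_{t:\,i_t\in V_j}(x_{a_t}^\top\theta^j-\hat y_{a_t})^2.$$

**Lemma 2.** For every $\gamma$ and every $f$, LDUF has $\mathcal E=O\big(\sqrt{m(u+\bar d)T}\big)$. If $m=1$, it also has $\mathcal E=O\big(\sqrt{(\bar d+f)(\bar d+C)}\big)$.

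**Theorem 3 (Regret upper bound of LDUF).** Under Assumption 1, $R(T)\le3KT/\gamma+\gamma\mathcal E$. With $\gamma$ tuned to the respective bound in Lemma 2,

$$R(T)=O\Big(\sqrt K\,\big(m(u+\bar d)\big)^{1/4}T^{3/4}\Big),$$

and, if $m=1$,

$$R(T)=O\Big(\sqrt{KT}\,\big((\bar d+f)(\bar d+C)\big)^{1/4}\Big).$$

For comparison, we record what standard methods give with unlimited computation.

**Proposition 4 (Statistical benchmark).** Under Assumption 1, some learner has

$$R(T)=O\Big(\sqrt{KT\big(m\bar d+u\log m+f\log(eu/f)\big)}\Big).$$

**Discussion and Comparison.** For $m=1$, a forecaster that ignores identities has prediction error of order $\bar d+C$. The inefficient learner has error of order $\bar d+f$, up to a logarithm. LDUF attains the geometric mean of the two.

The bounds of [16, 24] contain the term $dC$, so they are vacuous when $C\ge T/d$. The bound of [24] also contains $u/\tilde\lambda_x^2$, where the arm diversity satisfies $\tilde\lambda_x\le1/d$. Separate learners for the users have regret $\tilde O(\sqrt{KduT})$ [13], which is vacuous when $T/u\le d$. When $u\ge d$, the first bound of Theorem 3 improves on separate learning for all $T/u\lesssim d^2/m$, up to logarithms.

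### 5.2 Lower Bounds for Efficient Learners

Our main result is that both bounds of Theorem 3 are optimal in polynomial time. Below, $c>0$ is an absolute constant.

**Theorem 5 (Optimal polynomial-time regret).** Under Assumption 2, every efficient learner satisfies the following for all $\alpha\in(0,1]$ and all $\Delta$.

1. If $n\ge\alpha^{-2}$, then $\varepsilon(1,\alpha,n,\Delta)\ge c\,(\alpha^2/n)^{1/4}$.
2. If $m\ge3$, then $\varepsilon(m,\alpha,n,\Delta)\ge c\min\{1,(m/n)^{1/4}\}$.

The exponent does not depend on the full strength of Assumption 2.

**Theorem 6 (Lower bound from random XOR).** Under Assumption 3, for all $\alpha\in(0,1]$, $n\ge\alpha^{-2}$ and $\Delta$, every efficient learner satisfies

$$\varepsilon(1,\alpha,n,\Delta)\ge\frac{c\,(\alpha^2/n)^{1/4}}{\log(2\Delta n)}.$$

These two theorems fix $n$ and $\Delta$ as $d$ grows. The next one shows that $\sqrt{uT}$ remains out of reach even if we allow polylogarithmic factors in $T$ and any polynomial number of users.

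**Theorem 7 (Polynomially many users).** Suppose that Assumption 4 holds. Fix $\alpha\in(0,1]$, an integer $p\ge1$ and an efficient learner. For infinitely many $d$, there is an instance with $m=1$, $K=2$, $u=d^p$, $f\le\alpha u$, uniform arrivals and $T=u\,d^{o(1)}$ on which

$$R(T)\ge2^{\Omega((\log d)^{1/4})}\sqrt{uT}.$$

**Discussion and Comparison.** As $d\to\infty$, the ratio $\bar d/u$ tends to $\log(e+40n\Delta)/\Delta$. For large $\Delta$ this is below $\alpha/m$. Theorem 3 with $C=2\alpha T$, Proposition 4 and Theorem 5 then give the table in Section 1. For $m=2$ the rate lies between the orders $(\alpha^2/n)^{1/4}$ and $n^{-1/4}$, so the exponent of $n$ is the same. Either Assumption 2 or Assumption 3 excludes an efficient regret bound $O((d+u)^{1/4+\zeta}T^{3/4-\zeta})$ for every $\zeta>0$.

The hard instances are otherwise simple. Users arrive uniformly, each user's arm sets are i.i.d., different clusters have orthogonal preferences, and corrupted users do not adapt. With three or more clusters, an arbitrarily small constant fraction of corrupted users forces the full rate.

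The lower bounds also limit what detection can achieve. For $m=1$, a learner who is told $\tilde{\mathcal U}$ has regret $O(\sqrt{K\bar dT})$, by Theorem 3 with $f=C=0$. An efficient detector combined with an efficient learner is itself an efficient learner. Hence no efficient detector can improve on the rate of LDUF by more than a constant factor in the setting of the table.

## 6 Conclusion

Without assumptions on arms or a corruption budget, users can still learn together efficiently, at a cost per user that does not depend on the dimension. Under established average-case hypotheses, the optimal regret per round then decays as $n^{-1/4}$, although $n^{-1/2}$ is statistically possible. We have not determined the sharp rate when $n$ grows polynomially in $d$, or when $u$ is a large power of $d$. The optimal dependence on $K$, and on $\alpha$ when $m=2$, also remains open.

# Appendix

## A Proof of Lemma 1

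Let $\mathbf G=(g_0,\dots,g_u)$ and

$$\mathbf A=\begin{pmatrix}\mathrm{diag}(D_0,\dots,D_u)&-\mathbf G^\top\\-\mathbf G&\mathbf M\end{pmatrix}.$$

Then $\mathbf H$ is the Schur complement of the diagonal block. By block inversion, the score $\sigma$ in Line 2 is $(\mathbf A^{-1})_{ii}$. Likewise, $(w,w_0)$ is the lower block of $\mathbf A^{-1}v$, where $v=\mathbf e_0+\mathbf e_{i_t}$. We show that $\mathbf A$ stays positive definite and that the potential $\log\det\mathbf A-\sum_iD_i$ never decreases.

*Line 2.* Adding $\delta=1-1/\sigma>0$ to $D_i$ multiplies $\det\mathbf A$ by $1+\delta\sigma=\sigma$, and $\log\sigma\ge\delta$. The entry $(\mathbf A^{-1})_{ii}$ becomes $\sigma/(1+\delta\sigma)=1$, and no diagonal entry of $\mathbf A^{-1}$ increases. After Line 2, the diagonal entries at $0$ and $i_t$ are both at most one. Thus $p:=v^\top\mathbf A^{-1}v\le4$.

*Line 6.* Let $\bar z=(0,z_t)$. The new matrix is

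$$\mathbf A'=\mathbf A-v\bar z^\top-\bar zv^\top+5\bar z\bar z^\top=\big(\mathbf A-\tfrac15vv^\top\big)+5\big(\bar z-\tfrac15v\big)\big(\bar z-\tfrac15v\big)^\top.$$

It is positive definite because $p<5$. Put $q=\bar z^\top\mathbf A^{-1}\bar z$ and $s=v^\top\mathbf A^{-1}\bar z$. By (1), $s=(w,w_0)^\top z_t\le0$. The matrix determinant lemma gives

$$\frac{\det\mathbf A'}{\det\mathbf A}=\det\left[\mathbf I_2+\begin{pmatrix}0&-1\\-1&5\end{pmatrix}\begin{pmatrix}p&s\\s&q\end{pmatrix}\right]=(1-s)^2+(5-p)q\ge1.$$

We now compare the potential with its initial value. Since $\det\mathbf A=\det\mathbf H\prod_iD_i$ and $0\prec\mathbf H\preceq\mathbf M$,

$$\sum_i(D_i-2)\le\sum_i\log\frac{D_i}2+\log\det\mathbf M\le\frac12\sum_i(D_i-2)+\log\det\mathbf M.$$

Finally, $\|z_t\|_2^2\le8$ gives $\operatorname{tr}\mathbf M\le d+1+40T$, and hence $\log\det\mathbf M\le\bar d$. ∎

## B Proofs of Lemma 2 and Theorem 3

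**Proof of Lemma 2.** Put $\phi_j=(\theta^j,1)$. For every round $t$, put $e_{t,j}=x_{a_t}^\top\theta^j-\hat y_{a_t}\in[-2,2]$. Then $z_t^\top\phi_j=(r_t-\hat y_{a_t})e_{t,j}$. Taking conditional expectations on the rounds of $V_j$ gives

$$\mathcal E=\mathbb E\sum_j\sum_{i\in V_j}g_i^\top\phi_j.$$

Since $\mathbf H\succ0$, we have $\sum_i(g_i^\top\phi_j)^2/D_i\le\phi_j^\top\mathbf M\phi_j\le\bar d+20\sum_te_{t,j}^2$. For any $S\subseteq\{0,\dots,u\}$, Cauchy–Schwarz and Lemma 1 therefore give

$$\sum_{i\in S}|g_i^\top\phi_j|\le\sqrt{D(S)\Big(\bar d+20\sum_te_{t,j}^2\Big)},\qquad D(S):=\sum_{i\in S}D_i\le2|S|+2\bar d.\tag{2}$$

Apply (2) to each $V_j$. The clusters are disjoint, so $\sum_j\sqrt{D(V_j)}\le\sqrt{2m(u+\bar d)}$. Hence $\mathcal E\le\sqrt{2m(u+\bar d)(\bar d+80T)}$. This proves the first claim if $\bar d\le T$. Otherwise the claim follows from $\mathcal E\le4T$.

Now let $m=1$, and let $W=\mathbb E\sum_te_{t,1}^2$, where the sum is over all rounds. We have $\mathbb E\,g_0^\top\phi_1=W+\mathbb E\sum_tc_te_{t,1}\ge W-2C$. By (2) with $S=\{0\}$ and Jensen's inequality,

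$$W-2C\le\sqrt{4\bar d(\bar d+20W)}\le42\bar d+W/2.$$

So $W\le84\bar d+4C$. Moreover, $\sum_{i\in V_1}g_i=g_0-\sum_{i\in\tilde{\mathcal U}}g_i$. Applying (2) with $S=\{0\}\cup\tilde{\mathcal U}$ gives $\mathcal E\le\sqrt{2(f+1+\bar d)(\bar d+20W)}$, which proves the second claim. ∎

**Proof of Theorem 3.** We use the argument of [13]. Fix a round with a normal user. Let $\mu_a$ be the mean rewards and $a^*$ a best arm. Put $G_a=\hat y_{\hat a}-\hat y_a$ and $E=\sum_ap_a(\hat y_a-\mu_a)^2$. The expected regret of the round is

$$(\mu_{a^*}-\hat y_{a^*}-G_{a^*})+\sum_ap_aG_a+\sum_ap_a(\hat y_a-\mu_a).$$

Every arm satisfies $1/p_a\le K+\gamma G_a$. The first term is thus at most $\gamma E/4+1/(\gamma p_{a^*})-G_{a^*}\le\gamma E/4+K/\gamma$. The second is at most $K/\gamma$. The third is at most $\sqrt E\le\gamma E/4+1/\gamma$.

Summing over rounds gives $R(T)\le3KT/\gamma+\gamma\mathcal E$, and this holds for any forecaster. Take $\gamma=\sqrt{KT/\bar{\mathcal E}}$, where $\bar{\mathcal E}$ is the bound from Lemma 2. ∎

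## C Proof of Proposition 4

A hypothesis consists of a map $\pi:[u]\to\{0,\dots,m\}$ with at most $f$ zeros, together with vectors $\vartheta^1,\dots,\vartheta^m$. Under the prior, these are independent, $\pi$ is uniform, and $\vartheta^j\sim\mathcal N(0,\mathbf I_d)$. A hypothesis is awake at round $t$ if $\pi(i_t)\ne0$. It then predicts $h_t(x)$, defined as $x^\top\vartheta^{\pi(i_t)}$ clipped to $[-1,1]$.

Start with weight $\omega=1$ relative to the prior. Let $\hat y_a$ be the weighted mean prediction of the awake hypotheses, and play as in Line 5. Then multiply each awake weight by

$$\exp\Big(\tfrac18\big[(r_t-\hat y_{a_t})^2-(r_t-h_t(x_{a_t}))^2\big]\Big).$$

The function $y\mapsto e^{-(r_t-y)^2/8}$ is concave on $[-1,1]$, so the total weight stays at most one. By Jensen's inequality, $\mathbb E_Q\log\omega\le\mathrm{KL}(Q\,\|\,\text{prior})$ for every law $Q$.

Let $Q$ use the true map $\pi$ and independent $\vartheta^j\sim\mathcal N(\theta^j,s^2\mathbf I_d)$, where $s^2=\min\{1,d/T\}$. Taking expectations over the rewards gives

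$$\mathcal E\le Ts^2+8\,\mathrm{KL}(Q\,\|\,\text{prior})\le d+8\big(m\bar d+u\log m+f\log(eu/f)\big).$$

The proof of Theorem 3 now applies. ∎

## D From Learning to Refutation

All three lower bounds use the following lemma. Its parameters may depend on $N$. We require that $u\to\infty$, and that $d$ and $T=nu$ are polynomial in the size of the formula.

**Lemma 8.** Suppose that refuting value $v$ is hard. Let $\mathbf O$ be an orthogonal $k\times k$ matrix, and let $\epsilon>0$ satisfy

$$\epsilon^2(1+n/k)\le1/256.\tag{3}$$

Suppose that a randomized polynomial-time map turns a formula into vectors $x_{i,b}$ in the unit ball of $\mathbb R^d$ and signs $y_{i,b}$, for $i\in[u]$ and $b\in[k]$. Suppose that $\mu_i:=\epsilon\mathbf Oy_i\in[-1,1]^k$ and that the following hold.

(a) For a random formula, the signs are uniform and independent of each other and of all the vectors.

(b) For each formula of value at least $v$, with probability at least $0.9$, there are $\theta^1,\dots,\theta^m$ satisfying Assumption 1 with the following property. All but $\alpha u/200$ users $i$ have an index $j$ such that $x_{i,b}^\top\theta^j=\mu_{i,b}$ for every $b$.

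Then, for every efficient learner and infinitely many $N$, some instance with two arms, at most $m$ clusters, at most $\alpha u$ corrupted users and uniform arrivals has $R(T)>\epsilon T/100$.

**Proof.** Suppose that some learner violates the conclusion. We build a test by simulating it, with a time limit.

At each round, draw $(i_t,b_t)$ uniformly and offer the arms $\pm x_{i_t,b_t}$. Write $\mu_t=\mu_{i_t,b_t}$. If the learner chooses the sign $s_t$, return $r_t\in\{\pm1\}$ with mean $s_t\mu_t$. Accept if

$$Z:=\sum_t(|\mu_t|-s_t\mu_t)\le\epsilon T/4.$$

*Formulas of high value.* On the event in (b), the simulation is a valid instance in which the exceptional users are corrupted. Every user satisfies $\frac1k\sum_b|\mu_{i,b}|\le\epsilon$, by Cauchy–Schwarz. Hence $\mathbb EZ\le R(T)+2\epsilon T/200\le\epsilon T/50$. Since $Z\ge0$, Markov's inequality shows that the test accepts with probability at least $0.9\cdot0.92>3/4$.

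*Random formulas.* Let $T_{i,b}$ count the rounds with $(i_t,b_t)=(i,b)$. Let $\mathcal G$ be the event that

$$\sum_t|\mu_t|\ge\frac{\epsilon T}2,\qquad\sum_t\mu_t^2\le2\epsilon^2T,\qquad\sum_{i,b}T_{i,b}^2\le2T\Big(1+\frac nk\Big).$$

We have $\mathbb E\mu_t^2=\epsilon^2$ and $\mathbb E\mu_t^4\le3\epsilon^4$, so Hölder's inequality gives $\mathbb E|\mu_t|\ge\epsilon/\sqrt3$. Chebyshev's inequality now shows that $\mathbb P(\mathcal G)=1-o(1)$:

- The first sum has variance at most $\epsilon^2(T+T^2/u)$, because the vectors $\mu_i$ are independent.
- Given $y$, the second sum has i.i.d. terms with mean exactly $\epsilon^2$. Its variance is at most $3\epsilon^4T$.
- The third sum is $T$ plus twice a sum of pairwise independent collision indicators. Its mean is at most $T(1+n/k)$, and its variance is at most $2Tn/k$.

It remains to bound $X=\sum_ts_t\mu_t$. Let $\mathbb P_0$ be the law of the experiment in which the rewards are fair coins. By (a), under $\mathbb P_0$ the signs $y$ are independent of all the $(i_t,b_t,s_t)$. Given the latter, $X$ is a linear form in $y$ whose coefficient vector has squared norm at most $\epsilon^2\sum T_{i,b}^2$. Hoeffding's inequality gives

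$$\mathbb P_0(\mathcal G,\ X\ge\epsilon T/4)\le\exp\Big(-\frac T{64(1+n/k)}\Big).$$

The likelihood ratio $\mathcal L=d\mathbb P/d\mathbb P_0=\prod_t(1+r_ts_t\mu_t)$ satisfies

$$\mathbb E_0[\mathcal L^2\mathbf 1_{\mathcal G}]=\mathbb E_0\Big[\mathbf 1_{\mathcal G}\prod_t(1+\mu_t^2)\Big]\le e^{2\epsilon^2T}.$$

By Cauchy–Schwarz and (3),

$$\mathbb P(\mathcal G,\ X\ge\epsilon T/4)^2\le\exp\Big(-\frac T{128(1+n/k)}\Big)\le e^{-u/256}.$$

So $Z>\epsilon T/4$ with probability $1-o(1)$. The test therefore contradicts the hardness assumption. ∎

## E Proof of Theorem 5

We need many bounded linear forms that equal $\epsilon$ *simultaneously* under a pairwise uniform law.

Let $L$, $s$ and $1/q$ be positive even integers with $q\le1/32$. Put $k=s^2$, $h=1/q-1$ and $\epsilon=q/L$. For each $b\in[k]$, take a block of variables $Y_b\in\{\pm1\}^L$ and $Z_b\in\{\pm1\}^h$. Write $\Sigma$ for the sum of the coordinates of a vector, and define

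$$\ell_b=\frac{\Sigma Y_b+2q\,\Sigma Z_b}{2L}.$$

The coefficients of $\ell_b$ have $\ell_1$-norm at most one.

Define a law $\nu_0$ with independent blocks as follows. With probability $q$, the block is uniform subject to $(\Sigma Y_b,\Sigma Z_b)=(2,-h)$. Otherwise it is uniform subject to $(\Sigma Y_b,\Sigma Z_b)=(0,1)$. In both cases $\ell_b=\epsilon$.

**Lemma 9.** Suppose that either (i) $W=1/(L-1)$ and $qs\le1/8$, or (ii) $L=2$, $W\ge1$ and $qs\le\sqrt W/8$. Then there is a law $\nu'$ such that $(\nu_0+W\nu')/(1+W)$ is pairwise uniform.

**Proof.** Under $\nu_0$ we have $\mathbb E\,\Sigma Z_b=0$ and $\mathbb E(\Sigma Z_b)^2=h$. By symmetry, $Z_b$ is pairwise uniform. We cancel the remaining moments using five further laws. In all five, $(Z_1,\dots,Z_k)$ is uniform, and it is independent of the $Y_b$ except in $\nu_3$. In the first four, all coordinates of $Y_b$ equal a sign $\zeta_b$.

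- In $\nu_1$, the vector $\zeta$ is uniform subject to $\Sigma\zeta=-s$.
- In $\nu_2$, the vector $\zeta$ is uniform subject to $\Sigma\zeta=0$.
- In $\nu_3$, we set $\zeta_b=\operatorname{sign}(\Sigma Z_b)$.
- In $\nu_4$, the vector $\zeta$ is uniform.
- In $\nu_5$, the $Y_b$ are independent and uniform subject to $\Sigma Y_b=0$.

The table lists all moments of one variable, or of two distinct variables, that can be nonzero.

| Law | One $Y$ | Two $Y$'s, different blocks | $Y$ and $Z$, same block | Two $Y$'s, same block |
|---|---|---|---|---|
| $\nu_0$ | $2\epsilon$ | $4\epsilon^2$ | $-2\epsilon$ | $-\beta$ |
| $\nu_1$ | $-1/s$ | $0$ | $0$ | $1$ |
| $\nu_2$ | $0$ | $-1/(k-1)$ | $0$ | $1$ |
| $\nu_3$ | $0$ | $0$ | $\tau$ | $1$ |
| $\nu_4$ | $0$ | $0$ | $0$ | $1$ |
| $\nu_5$ | $0$ | $0$ | $0$ | $-1/(L-1)$ |

The entry for $\nu_1$ and different blocks vanishes because $(\Sigma\zeta)^2=k$. The two constants are

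$$\beta=\frac{L-4q}{L(L-1)}\in\Big[\frac1L,\frac1{L-1}\Big],\qquad\tau=\frac{\mathbb E_{\nu_3}|\Sigma Z_b|}h\ge\frac1{\sqrt{3h}}\ge\sqrt{q/3}.$$

Give $\nu_0,\nu_1,\nu_2,\nu_3$ the weights $1$, $2\epsilon s$, $4\epsilon^2(k-1)$ and $2\epsilon/\tau$. This cancels the first three kinds of moments. The last three weights have sum

$$w\le\frac1L\Big(2qs+\frac{4q^2s^2}L+0.62\Big).$$

In case (i) this gives $w\le1/L\le\beta$. In case (ii) it gives $w\le W/2$.

If $w\le\beta$, add $\nu_4$ with weight $\beta-w$. The total correction weight is then $\beta\le W$. Otherwise we are in case (ii), and we add $\nu_5$ with weight $w-\beta$. The total is then at most $2w\le W$. Either way, the last kind of moment cancels. Finally, add the uniform law to bring the correction weight to exactly $W$. ∎

Our predicate acts on $m'$ disjoint copies of these variables. It is satisfied if some copy has $\ell_1=\dots=\ell_k=\epsilon$.

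**Parameters for part 1.** Take $m'=1$. Let $L$ and $s$ be the smallest even integers that are at least $400/\alpha$ and $(n\alpha^2)^{1/4}$, respectively. Let $q=1/(16s)$. Lemma 9(i) gives $v(P)\ge1-1/L\ge1-\alpha/400$.

Since $n\alpha^2\ge1$, we have $\epsilon=1/(16sL)=\Theta((\alpha^2/n)^{1/4})$. Condition (3) holds because $\epsilon\le1/400$ and $\epsilon^2n/k\le1/(256\alpha^2L^2)$.

**Parameters for part 2.** Take $W=\min\{m-2,n\}$, $m'=W+2$ and $L=2$. Let $s$ and $1/q$ be the smallest even integers that are at least $(Wn)^{1/4}$ and $32(n/W)^{1/4}$, respectively. Then $qs\le3\sqrt W/32$, so Lemma 9(ii) applies. Also $\epsilon=\Theta((W/n)^{1/4})$. Both $\epsilon^2$ and $\epsilon^2n/k$ are at most $1/4096$, which gives (3).

We claim that $v(P)=1$. Let $p=1/(1+W)=1/(m'-1)$. With probability $p^2$ mark all the copies, and otherwise mark one copy uniformly at random. Each copy is marked with probability $p^2+(1-p^2)/m'=p$, and each pair is marked with probability $p^2$.

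Given the marks, draw the copies independently, from $\nu_0$ if marked and from $\nu'$ otherwise. Any two copies are then independent, and each copy is pairwise uniform. So the whole law is pairwise uniform. Some copy is always marked, which proves the claim.

**The reduction.** In both parts, put $d=m'^2N$ and take $M=u=\Delta d$ constraints, one for each user. By Assumption 2, refuting value $1-\alpha/200$ is hard.

Substitute the literals of constraint $i$ into the form $\ell_b$ of copy $j$, and let $c_{i,j,b}\in\mathbb R^N$ be the resulting coefficient vector. Draw independent uniform signs $y_{i,b}$, take $\mathbf O=\mathbf I$, and set

$$x_{i,b}=\frac{y_{i,b}}{m'}\,(c_{i,1,b},\dots,c_{i,m',b},0)\in\mathbb R^d.$$

Then $\|x_{i,b}\|_2\le\|x_{i,b}\|_1\le1$.

Consider negating the literals in block $b$ of every copy in constraint $i$. This negates $x_{i,b}$, leaves the other vectors unchanged, and preserves the law of a random formula. Hence the law of the vectors given $y$ does not depend on $y$, which proves (a).

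For (b), take an optimal assignment $\sigma\in\{\pm1\}^N$. Let $\theta^j$ equal $m'\sigma$ in the $j$-th slot and zero elsewhere. Then $\|\theta^j\|_2=\sqrt d$ and $x_{i,b}^\top\theta^j=y_{i,b}\,c_{i,j,b}^\top\sigma\in[-1,1]$. If copy $j$ satisfies constraint $i$, this equals $\epsilon y_{i,b}$ for every $b$. Lemma 8 completes the proof. ∎

## F Proof of Theorem 6

The reduction below produces a few arms that violate Assumption 1. We repair them with a small number of extra features, chosen without knowing which arms need repair.

**Lemma 10.** Fix integers $B,\Lambda\ge2$, and put $D=10B$ and $\delta=1/(200D^4\Lambda^2)$. As $U\to\infty$, one can efficiently sample a $0/1$ matrix $\Psi$ with $U$ rows, at most $U/\Lambda$ columns and at most $D$ ones per row, such that the following holds with probability $1-o(1)$.

For every $c\in[-B,B]^U$ with at most $\delta U$ nonzero entries, there is $\xi$ such that $\|\xi\|_\infty\le1$, $\|\Psi\xi-c\|_\infty\le1/2$, and $\Psi\xi$ has at most $U/\Lambda$ nonzero entries.

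**Proof.** Let each row pick $D$ columns independently and uniformly among $d_0=\lfloor U/(2\Lambda)\rfloor$ columns. Write $\Gamma(S)$ for the set of columns picked by a set $S$ of rows. The probability that some $S$ of size $s\le2\delta U$ has $|\Gamma(S)|<(D-2)s$ is at most

$$\sum_{1\le s\le2\delta U}\binom Us\binom{Ds}{2s}\Big(\frac{Ds}{d_0}\Big)^{2s}\le\sum_{1\le s\le2\delta U}\Big(\frac{50D^4\Lambda^2s}U\Big)^s=o(1).$$

Assume that there is no such set. Split each column into as few columns as possible, so that each has at most $2D\Lambda$ ones. This preserves expansion and leaves at most $U/\Lambda$ columns.

Given $c\ne0$, start with $S=\operatorname{supp}c$, of size $s_0$. While some row outside $S$ has at least five ones in $\Gamma(S)$, add it to $S$. After $s_0$ additions we would have $|\Gamma(S)|\le(2D-5)s_0<(D-2)|S|$, contradicting expansion. So the process stops with $|S|<2s_0$.

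By Hall's theorem, there are disjoint sets $P_r\subseteq\Gamma(\{r\})$ of size $D-2$, one for each $r\in S$. Put $\xi=\sum_{r\in S}\lambda_r\mathbf 1_{P_r}$. For $r\in S$, the entry $(\Psi\xi)_r$ is $(D-2)\lambda_r$ plus at most two further terms $\lambda_{r'}$. By diagonal dominance, we can solve $(\Psi\xi)_S=c_S$ with $\|\lambda\|_\infty\le B/(D-4)\le1/8$.

Each row outside $S$ has at most four ones in $\Gamma(S)$, so its entry of $\Psi\xi$ is at most $1/2$ in absolute value. Finally, $\Psi\xi$ has at most $2s_0\cdot D\cdot2D\Lambda\le U/\Lambda$ nonzero entries. ∎

**Parameters.** Let $k$ be the smallest power of $4$ that is at least $\alpha\sqrt n$. Let $\rho$ be the power of $2$ in $(\alpha/1600,\alpha/800]$. Put

$$q=\rho/k,\qquad\kappa=1/q-1,\qquad B=2k,\qquad\Lambda=50k^3\Delta/\rho.$$

Take $\delta$ from Lemma 10, and let

$$J=\lceil\log_2(2/\delta)\rceil=O(\log(2\Delta n)),\qquad\epsilon=\frac{\rho}{4J\sqrt k}=\Theta\Big(\frac{(\alpha^2/n)^{1/4}}J\Big).$$

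Condition (3) holds because $k^2\ge\alpha^2n$ and $\rho\le\alpha/800$.

We apply Assumption 3 with arity $\kappa$ and $\eta=\rho/(2k)$. Put $d=\lfloor M/(k\Delta)\rfloor$ and $u=\Delta d$. Give each user $k$ distinct constraints, with no constraint shared between users. For large $N$, this uses at least half of the formula.

**A polynomial of half degree.** Write $1/q=2^r$, and index the coordinates of $z\in\{\pm1\}^\kappa$ by the nonzero vectors $l\in\mathbb F_2^r$. For $v\in\mathbb F_2^r$, let $\chi_v(z)=\prod_{l:\langle v,l\rangle=1}z_l$. The map $v\mapsto\chi_v(z)$ is a character of $\mathbb F_2^r$, so

$$F(z):=q\sum_v\chi_v(z)\in\{0,1\}.$$

For uniform $z$, we have $\mathbb EF(z)=q$. Define

$$Q(z)=-\sum_{v\ne0}\ \prod_{l\ne0:\,\langle v,l\rangle=0}z_l=\Big(1-\frac{F(z)}q\Big)\prod_lz_l.\tag{4}$$

Thus $Q$ consists of $\kappa$ monomials of degree $(\kappa-1)/2$, and it equals the parity unless $F=1$. The number of monomials of this degree in $N$ variables is $d_1\le N^{(\kappa-1)/2}=o(d)$.

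**The reduction.** Multiply the literals of constraint $(i,b)$ by fresh uniform signs, and let $y_{i,b}$ be the product of these signs. Substitute the new literals into $Q$, and let $w_{i,b}\in\mathbb R^{d_1}$ be the coefficient vector.

Let $\mathbf O$ be the orthogonal Hadamard matrix with entries $\pm1/\sqrt k$. It serves to spread one large error in (4) evenly over all the arms of a user. Sample $\Psi$ from Lemma 10 with $U=uk$ rows $\psi_{i,b}$, and set

$$\tilde x_{i,b}=\epsilon\sum_{b'}\mathbf O_{bb'}w_{i,b'},\qquad x_{i,b}=\frac1{5k}(\tilde x_{i,b},\psi_{i,b},0)\in\mathbb R^d.$$

We have $\|\tilde x_{i,b}\|_1\le\epsilon\sqrt k/q\le k$ and $\|\psi_{i,b}\|_2^2\le20k$, so $\|x_{i,b}\|_2\le1$. Also $|\mu_{i,b}|\le\epsilon\sqrt k\le1$. For a random formula, the new literals are independent of the fresh signs, which proves (a).

**Verification of (b).** Fix an assignment of value at least $1-\eta$, and let $\vartheta\in\{\pm1\}^{d_1}$ list the values of its monomials. Under this assignment, the new literal vectors are independent and uniform. Let $F_i$ count the constraints of user $i$ on which $F=1$. The $F_i$ are independent with law $\mathrm{Bin}(k,q)$. By (4),

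$$|\tilde x_{i,b}^\top\vartheta|\le\frac\epsilon{\sqrt k}\Big(k+\frac{F_i}q\Big)=\frac{\rho+F_i}{4J},$$

which is at most $1/2$ when $F_i\le J$.

We have $\mathbb P(F_i>J)\le\rho^J\le\delta/2$ and $\mathbb P(F_i\ge1)\le\rho$. So, with probability $1-o(1)$, at most $\delta u$ users have $F_i>J$ and at most $2\rho u$ users have $F_i\ge1$.

Let $c_{i,b}=\tilde x_{i,b}^\top\vartheta$ if $F_i>J$, and let $c_{i,b}=0$ otherwise. Take $\xi$ from Lemma 10, and put $\theta^1=5k(\vartheta,-\xi,0)$. For every $(i,b)$,

$$x_{i,b}^\top\theta^1=\tilde x_{i,b}^\top\vartheta-(\Psi\xi)_{i,b}\in[-1,1].$$

Moreover, $\|\theta^1\|_2^2\le25k^2(d_1+uk/\Lambda)\le d$ for large $N$. Thus Assumption 1 holds.

Finally, $x_{i,b}^\top\theta^1=\epsilon(\mathbf Oy_i)_b$ for all $b$, unless user $i$ has a violated constraint, has $F_i\ge1$, or has a nonzero entry of $\Psi\xi$. These three groups contain at most $\rho u$, $2\rho u$ and $\rho u$ users, respectively. Their total size is at most $\alpha u/200$. Lemma 8 completes the proof. ∎

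## G Proof of Theorem 7

We use the polynomial construction of [9]. Take $\kappa$ and $\eta$ from Assumption 4, and let $k=2^{\lceil\kappa^{1/4}\rceil}$. Choose an odd integer $J=\Theta(\kappa^{1/4})$ and an integer $h=\Theta(\kappa^{5/8})$, with constants large enough that

$$e^{-2J(1/2-\eta)^2}+4Je^{-h^2/(2\kappa)}\le k^{-2}.\tag{5}$$

The parity of $z\in\{\pm1\}^\kappa$ is a function of $\Sigma z$. Lagrange interpolation gives a polynomial $Q$ of degree at most $h$ that equals the parity whenever $|\Sigma z|\le h$. Its coefficients, as a polynomial in $z$, have $\ell_1$-norm at most $(h+1)(2\kappa)^h$.

Substitute $Q(z^1),\dots,Q(z^J)$ into the multilinear polynomial for majority, and call the result $Q^*$. Its degree is at most $Jh$. Its coefficients have $\ell_1$-norm at most some integer $B\ge32$ with $\log B=O(\kappa^{7/8}\log\kappa)$.

Put $d=(N+1)^{Jh}$, $u=d^p$, $\epsilon=1/B$ and $n=\lfloor kB^2/512\rfloor$. Then $\log d=\Theta(\kappa)$, $n=d^{o(1)}$, and (3) holds.

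For each $(i,b)$, draw a uniform sign $y_{i,b}$ and $J$ constraints uniformly from those not yet used. There are enough constraints, since $ukJ=2^{O(\kappa)}\le N^{c\kappa}$. Multiply the literals of each drawn constraint by uniform signs conditioned to have product $y_{i,b}$. Substitute the new literals into $Q^*/B$, and let $x_{i,b}$ be the coefficient vector, padded with zeros to length $d$. Then $\|x_{i,b}\|_1\le1$. With $\mathbf O=\mathbf I$, condition (a) holds as in Appendix F.

For (b), fix an assignment of value at least $1-\eta$, and let $\theta^1$ list the values of its monomials of degree at most $Jh$. Since $\|\theta^1\|_\infty\le1$, Assumption 1 holds. We have $x_{i,b}^\top\theta^1=\epsilon y_{i,b}$ whenever a majority of the $J$ original constraints are satisfied and every new literal vector has $|\Sigma z|\le h$.

Each new literal vector is uniform on a parity class, which at most doubles its tail probabilities. By Hoeffding's inequality, which also applies to sampling without replacement, the failure probability for a given $(i,b)$ is at most the left side of (5). The expected fraction of exceptional users is therefore at most $1/k=o(1)$, and Markov's inequality gives (b).

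Lemma 8 now yields

$$R(T)>\frac{\epsilon T}{100}=\Omega\big(\sqrt{kuT}\big)=2^{\Omega((\log d)^{1/4})}\sqrt{uT}.\qquad∎$$
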